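\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}

\title{Identification with Binary-Valued Observations under Non-Persistent Excitation: A Proof by One Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhao and Guo proved that a projected Quasi-Newton algorithm driven by binary observations has the almost sure error bound known for least squares, and logarithmic regret, without any excitation condition. We give a short, self-contained proof. If $P_n$ is the gain matrix and $V_n$ the usual quadratic Lyapunov function, then $\det(P_n)\exp(V_n)$ is a supermartingale, and it remains one when half of the weighted regret is added to the exponent. This is checked on a single step of the recursion. Both bounds follow because a positive supermartingale is almost surely bounded. The same computation gives an explicit finite-time bound and does not need bounded regressors.
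\end{abstract}

\section{Introduction}

\subsection{Background}

This paper concerns the estimation of a parameter $\theta\in\mathbb{R}^p$ in the regression model
\begin{equation}\label{model}
y_{k+1}=\phi_k^\tau\theta+v_{k+1},\qquad k=0,1,\dots,
\end{equation}
with regressor $\phi_k$ and noise $v_{k+1}$, when the sensor reports only the bit
\begin{equation}\label{bit}
s_{k+1}=I(y_{k+1}\ge c_k)
\end{equation}
for a given threshold $c_k$. Under feedback the regressors depend on earlier observations and need not be persistently exciting.

If $y_{k+1}$ itself is observed, the squared error of least squares is $O(\log\lambda_{\max}/\lambda_{\min})$, where the eigenvalues are those of $\sum_k\phi_k\phi_k^\tau$ \citep{lw}. The main theorem of \citet{zzg} is that a recursive algorithm using only the bits \eqref{bit} satisfies a bound of the same form. Our aim is a simpler proof of that theorem, for the same algorithm and under the same assumptions.

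\subsection{Related works}

\citet{zzg} split the innovation into a predictable part and a martingale difference, expand the Lyapunov function into six terms, and sum over time. They then use a determinant lemma of \citet{lw}, a summability lemma of \citet{guo95}, and three applications of a martingale estimation theorem from \citet{cg}. One martingale is finally absorbed into the regret. The recent network version of \citet{gz} follows the same plan, with two applications of the martingale theorem.

Closely related algorithms appear in online learning as variants of the online Newton step of \citet{hak}. \citet{zyjz} bound the error of such an iterate for one-bit logistic observations, using Bernstein's inequality, peeling and a union bound over time. Their bound contains a term of order $\log n$, however slowly the information grows. The algorithm ONS-GLM of \citet{jun} is, up to scaling, Algorithm~\ref{algo} below with a constant gain and a fixed noise law. It is analysed through the regret of a convex loss, which is then converted into a confidence set. For i.i.d.\ data, \citet{dvw} add an exponential martingale inequality with a fixed parameter to a summed pathwise bound, and estimate the remaining sums separately. Nonnegative supermartingales also underlie the analysis of a different one-pass estimator by \citet{zxzs}, and the general scheme of \citet{br}.

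The ingredients of our proof are known. The expansion \eqref{square}, which leaves the innovation whole, and the determinant ratio \eqref{det} are standard for the online Newton step; the latter already occurs in \citet{lw}. The two probabilistic inequalities are due to \citet{hoef} and \citet{ville}. A determinant times the exponential of a quadratic form is familiar from the method of mixtures \citep{dkl,aps}. There it arises by Gaussian integration, and it controls least squares because the error is an explicit linear function of the noise. The projected nonlinear recursion has no such formula. Our observation is that a product of this kind, formed from the algorithm's own error, can be checked directly to be a supermartingale. We know of no earlier proof of the theorem in this form.

\subsection{Contributions}

\begin{itemize}
\item The error and regret bounds of \citet{zzg} are derived from one conditional expectation over the two values of $s_{k+1}$. The innovation is not decomposed, no loss function is introduced, and no sum over time has to be estimated or absorbed. The only martingale theory used is optional stopping at a bounded time.
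\item The proof gives an explicit bound that holds at all times with prescribed probability. It also allows unbounded regressors and thresholds.
\item The adaptive tracking theorem follows as an application, with a single use of the classical iterated logarithm bound.
\end{itemize}

Section~2 states the results and Section~3 proves them. Section~4 gives two examples on the choice of gains, and Section~5 concludes.

\section{The main results}

\subsection{Notations and assumptions}

We write $\|\cdot\|$ for the Euclidean norm, $\tau$ for transposition and $|Q|$ for the determinant of a matrix $Q$. For $Q>0$ we put $\|x\|_Q^2=x^\tau Qx$. Constants in $O(\cdot)$ may depend on the sample path.

Inside $O(\cdot)$, $\log t$ is read as $\max\{1,\log t\}$. For the nondecreasing arguments below, this affects the order only when their limit is exactly $1$. Some convention is needed in that case, as $\phi_k\equiv0$, $P_0=I$ shows.

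Let $\{\F_k\}$ be a filtration. The assumptions are those of \citet{zzg}.

\begin{assumption}\label{a1}
Each $\phi_k$ is $\F_k$-measurable, and $\sup_k\|\phi_k\|\le M<\infty$ a.s.
\end{assumption}

\begin{assumption}\label{a2}
$\theta$ lies in a bounded convex set $D$, and $L=\sup_{x\in D}\|x\|$. We take $D$ closed, so that projections onto it exist. Passing to the closure does not change $L$.
\end{assumption}

\begin{assumption}\label{a3}
Each $c_k$ is $\F_k$-measurable, and $\sup_k|c_k|\le C<\infty$ a.s.
\end{assumption}

\begin{assumption}\label{a4}
Each $v_{k+1}$ is integrable and $\F_{k+1}$-measurable. Given $\F_k$, it has a known distribution function $F_{k+1}$ with density $f_{k+1}$, and
\[
m_k:=\inf_{|t|\le LM+C}f_{k+1}(t)>0\quad\text{a.s.}
\]
\end{assumption}

The bounds $M$ and $C$ are known and may be random.

\subsection{Recursive algorithm and adaptive predictor}

\begin{alg}[\citealp{zzg}]\label{algo}
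Start from $\hat\theta_0\in D$ and $P_0>0$, and choose gains with
\begin{equation}\label{gain}
0<\beta_0\le m_0,\qquad 0<\beta_{k+1}\le\min\{\beta_k,m_{k+1}\}.
\end{equation}
For $k\ge0$ put
\begin{align}
e_{k+1}&=s_{k+1}-1+F_{k+1}(c_k-\phi_k^\tau\hat\theta_k),\label{inn}\\
P_{k+1}^{-1}&=P_k^{-1}+\beta_k^2\phi_k\phi_k^\tau,\label{P}\\
\hat\theta_{k+1}&=\Pi_{P_{k+1}^{-1}}\bigl(\hat\theta_k+\beta_kP_{k+1}\phi_ke_{k+1}\bigr),\label{upd}
\end{align}
where $\Pi_Q(u)$ is the point of $D$ nearest to $u$ in the norm $\|\cdot\|_Q$.
\end{alg}

As in the original analysis, the algorithm is causal: $\beta_k$, $P_k$ and $\hat\theta_k$ are $\F_k$-measurable. The original is written in terms of $a_k=(1+\beta_k^2\phi_k^\tau P_k\phi_k)^{-1}$. It is the same recursion, since \eqref{P} is equivalent to $P_{k+1}=P_k-a_k\beta_k^2P_k\phi_k\phi_k^\tau P_k$, which gives $P_{k+1}\phi_k=a_kP_k\phi_k$.

The adaptive predictor is $\hat y_{k+1}=\phi_k^\tau\hat\theta_k+E(v_{k+1}\mid\F_k)$. The error, the Lyapunov function and the regret are
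\[
\tilde\theta_k=\theta-\hat\theta_k,\qquad
V_k=\tilde\theta_k^\tau P_k^{-1}\tilde\theta_k,\qquad
R_k=[E(y_{k+1}\mid\F_k)-\hat y_{k+1}]^2=(\phi_k^\tau\tilde\theta_k)^2 .
\]

\subsection{Global convergence results}

The theorems are numbered as in \citet{zzg}. The first is the main one.

\begin{theorem}\label{t1}
If Assumptions \ref{a1}--\ref{a4} hold, then Algorithm \ref{algo} satisfies
\[
\|\tilde\theta_{n+1}\|^2=O\left(\frac{\log\lambda_{\max}\{P_{n+1}^{-1}\}}{\lambda_{\min}\{P_{n+1}^{-1}\}}\right)\quad\text{a.s.}
\]
\end{theorem}

\begin{theorem}\label{t2}
Under the same assumptions,
\[
\sum_{k=0}^nR_k=O\bigl(\beta_n^{-2}\log|P_{n+1}^{-1}|\bigr)\quad\text{a.s.}
\]
\end{theorem}

\begin{corollary}\label{c1}
If in addition $\inf_k\beta_k>0$ a.s., then
\[
\|\tilde\theta_{n+1}\|^2=O\left(\frac{\log n}{\lambda_{\min}\{P_0^{-1}+\sum_{k=1}^n\phi_k\phi_k^\tau\}}\right),
\qquad \sum_{k=0}^nR_k=O(\log n)\quad\text{a.s.}
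\]
If only $\beta_n^{-2}=o(n/\log n)$ a.s., then $\sum_{k=0}^nR_k=o(n)$ a.s.
\end{corollary}

In the first case, the estimates are strongly consistent whenever $\lambda_{\min}\{\sum_{k\le n}\phi_k\phi_k^\tau\}/\log n\to\infty$.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a4} hold. Suppose that, almost surely, $\inf_k\beta_k>0$ and $\sup_kE(|v_{k+1}|^\alpha\mid\F_k)<\infty$ for some $\alpha>4$. Suppose the input is chosen so that $\hat y_{k+1}=y_{k+1}^*$ for a bounded reference signal $\{y_k^*\}$. Then, with $\sigma_k^2=\operatorname{Var}(v_k\mid\F_{k-1})$,
\[
\frac1n\sum_{k=1}^n(y_k-y_k^*)^2-\frac1n\sum_{k=1}^n\sigma_k^2
=O\left(\sqrt{\frac{\log\log n}{n}}\right)\quad\text{a.s.}
\]
\end{theorem}

\begin{remark}\label{r1}
Theorems \ref{t1} and \ref{t2} hold for all gains allowed by \eqref{gain}. For Corollary \ref{c1} and Theorem \ref{t3}, \citet{zzg} state the extra conditions on $m_k$ rather than on $\beta_k$. They pass to $\beta_k$ under the natural choice $\beta_{k+1}=\min\{\beta_k,m_{k+1}\}$. Some such choice is implicit in their statements, as Example~2 in Section~4 shows.
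\end{remark}

\section{Proofs of the main results}

We need two elementary facts. The first is
\begin{equation}\label{proj}
\|\theta-\Pi_Q(u)\|_Q\le\|\theta-u\|_Q .
\end{equation}
Indeed, $w=\Pi_Q(u)$ is the point nearest to $u$ on the segment $[w,\theta]\subset D$. Hence $(\theta-w)^\tau Q(w-u)\ge0$, and \eqref{proj} follows by expanding $\|(\theta-w)+(w-u)\|_Q^2$.

The second is Hoeffding's bound for one bit:
\begin{equation}\label{hoef}
1-q+q\exp(t)\le\exp(qt+t^2/8),\qquad q\in[0,1],\ t\in\mathbb{R}.
\end{equation}
It holds because the logarithm $g(t)$ of the left side has $g(0)=0$, $g'(0)=q$ and $g''=g'(1-g')\le1/4$.

\begin{lemma}\label{key}
Under Assumptions \ref{a1}--\ref{a4},
\[
Z_n=\frac{|P_n|}{|P_0|}\exp\Bigl(V_n-V_0+\frac12\sum_{k=0}^{n-1}\beta_k^2R_k\Bigr)
\]
is a positive supermartingale with $Z_0=1$.
\end{lemma}

\begin{proof}
Fix $k$ and put $x=\beta_k\phi_k$, $z=x^\tau\tilde\theta_k$ and $h=x^\tau P_{k+1}x\ge0$. Thus $z^2=\beta_k^2R_k$. By \eqref{upd}, \eqref{proj} and \eqref{P},
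\begin{gather}
V_{k+1}\le\|\tilde\theta_k-P_{k+1}x\,e_{k+1}\|^2_{P_{k+1}^{-1}}
=V_k+z^2-2ze_{k+1}+he_{k+1}^2,\label{square}\\
|P_{k+1}|/|P_k|=|I-P_{k+1}xx^\tau|=1-h\le\exp(-h).\label{det}
\end{gather}
Since $|e_{k+1}|\le1$, the determinant cancels the last term of \eqref{square}, and
\begin{equation}\label{step}
Z_{k+1}\le Z_k\exp\bigl(\tfrac32z^2-2ze_{k+1}\bigr).
\end{equation}

Let $q=1-F_{k+1}(c_k-\phi_k^\tau\theta)$ and $\hat q=1-F_{k+1}(c_k-\phi_k^\tau\hat\theta_k)$. Then $\Pr(s_{k+1}=1\mid\F_k)=q$ and $e_{k+1}=s_{k+1}-\hat q$. Both arguments of $F_{k+1}$ lie in $[-LM-C,\,LM+C]$, where $f_{k+1}\ge\beta_k$. Therefore
\begin{equation}\label{slope}
z(q-\hat q)=z\int_{c_k-\phi_k^\tau\theta}^{c_k-\phi_k^\tau\hat\theta_k}f_{k+1}(t)\,dt\ge z^2 .
\end{equation}
As $z$ and $\hat q$ are $\F_k$-measurable, \eqref{hoef} and \eqref{slope} give
\begin{align*}
E[\exp(-2ze_{k+1})\mid\F_k]
&=\exp(2z\hat q)\,[1-q+q\exp(-2z)]\\
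&\le\exp\bigl(-2z(q-\hat q)+\tfrac12z^2\bigr)\le\exp\bigl(-\tfrac32z^2\bigr).
\end{align*}
By \eqref{step}, $E(Z_{k+1}\mid\F_k)\le Z_k$.
\end{proof}

\begin{proof}[Proofs of Theorems \ref{t1} and \ref{t2}]
For $\delta\in(0,1)$ let $T$ be the first $n$ with $Z_n>1/\delta$. Then $\Pr(T\le n)\le\delta\,EZ_{T\wedge n}\le\delta$ for all $n$. So $Z^*=\sup_nZ_n$ satisfies Ville's inequality $\Pr(Z^*>1/\delta)\le\delta$, and is finite a.s. Taking logarithms in $Z_{n+1}\le Z^*$ gives
\begin{equation}\label{master}
V_{n+1}+\frac12\sum_{k=0}^n\beta_k^2R_k\le\log|P_{n+1}^{-1}|+V_0+\log(|P_0|Z^*).
\end{equation}
Theorem \ref{t1} follows from $V_{n+1}\ge\lambda_{\min}\{P_{n+1}^{-1}\}\|\tilde\theta_{n+1}\|^2$ and $|P_{n+1}^{-1}|\le(\lambda_{\max}\{P_{n+1}^{-1}\})^p$. Theorem \ref{t2} follows from $\beta_k\ge\beta_n$ for $k\le n$.
\end{proof}

This completes the proof of the main theorem. The rest of the section records by-products and consequences.

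\begin{remark}\label{r2}
By \eqref{master} and the tail bound on $Z^*$, with probability at least $1-\delta$,
\begin{equation}\label{finite}
V_n+\frac12\sum_{k=0}^{n-1}\beta_k^2R_k\le V_0+\log\frac{|P_0|}{|P_n|}+\log\frac1\delta
\qquad\text{for all }n\ge0 .
\end{equation}
The bounds $M$, $C$ and the rule \eqref{gain} entered Lemma \ref{key} only through \eqref{slope}. Hence Theorem \ref{t1} and \eqref{finite} also hold for unbounded $\phi_k$ and $c_k$, with any adapted gains, monotone or not, such that
\begin{equation}\label{local}
0<\beta_k\le\inf\{f_{k+1}(t):|t|\le L\|\phi_k\|+|c_k|\}.
\end{equation}
If $M$ bounds $\|\phi_k\|$ only for $k\ge1$, as in the literal wording of \citet{zzg}, apply the argument to $Z_n/Z_1$, $n\ge1$. Then $Z^*$ is still finite a.s., so all the asymptotic statements are unchanged.
\end{remark}

\begin{proof}[Proof of Corollary \ref{c1}]
By \eqref{P}, $\lambda_{\max}\{P_{n+1}^{-1}\}=O(n)$, so the logarithms in Theorems \ref{t1} and \ref{t2} are $O(\log n)$. Moreover $P_{n+1}^{-1}\ge\min\{1,\beta_n^2\}\,(P_0^{-1}+\sum_{k=1}^n\phi_k\phi_k^\tau)$. Substituting these in the two theorems gives the claims.
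\end{proof}

For the tracking application only, we quote the iterated logarithm bound of \citet{wei} with unit weights, which the original proof also uses. It states that if $\{d_k,\F_k\}$ is a martingale difference sequence and $\sup_kE(|d_{k+1}|^r\mid\F_k)<\infty$ a.s.\ for some $r>2$, then
\begin{equation}\label{lil}
\sum_{k=1}^nd_k=O\bigl(\sqrt{n\log\log n}\bigr)\quad\text{a.s.}
\end{equation}
Unconditional integrability is not needed: multiply $d_{k+1}$ by the indicator of $\{E(|d_{k+1}|^r\mid\F_k)\le K\}$ and let $K\to\infty$ through the integers.

\begin{proof}[Proof of Theorem \ref{t3}]
The tracking error is
\[
\varepsilon_{k+1}=y_{k+1}-y_{k+1}^*=\phi_k^\tau\tilde\theta_k+v_{k+1}-E(v_{k+1}\mid\F_k).
\]
Hence $d_{k+1}=\varepsilon_{k+1}^2-R_k-\sigma_{k+1}^2$ has conditional mean zero, and
\[
E(|d_{k+1}|^{\alpha/2}\mid\F_k)\le2^{\alpha/2}E(|\varepsilon_{k+1}|^\alpha\mid\F_k).
\]
The right side is a.s.\ bounded in $k$, by the moment assumption and $|\phi_k^\tau\tilde\theta_k|\le2L\|\phi_k\|$. Corollary \ref{c1} and \eqref{lil} with $r=\alpha/2$ now give
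\[
\sum_{k=1}^n(\varepsilon_k^2-\sigma_k^2)=\sum_{k=0}^{n-1}R_k+\sum_{k=1}^nd_k
=O(\log n)+O\bigl(\sqrt{n\log\log n}\bigr)\quad\text{a.s.}
\]
Dividing by $n$ finishes the proof.
\end{proof}

\section{Examples}

In both examples $c_k=0$, and $v_{k+1}$ is independent of $\F_k$ with standard normal density $f$.

\medskip\noindent\textbf{Example 1.}
Let $\phi_k=(1,u_k)^\tau$, where $u_0=0$, $u_k=k^{-1/4}g_k$ and the $g_k$ are i.i.d.\ standard normal. This is the first system simulated by \citet{zzg}. No bound on its regressors is known in advance, but the causal gains $\beta_k=f(L\|\phi_k\|)$ satisfy \eqref{local}. Since $u_k\to0$ a.s., we have $\inf_k\beta_k>0$ a.s. Kronecker's lemma gives $\sum_{k\le n}u_k=o(\sqrt n)$ and $\sum_{k\le n}u_k^2\sim2\sqrt n$, so $\lambda_{\min}\{\sum_{k\le n}\phi_k\phi_k^\tau\}\sim2\sqrt n$. By Remark \ref{r2}, $\|\tilde\theta_n\|^2=O(\log n/\sqrt n)$ a.s.

\medskip\noindent\textbf{Example 2.}
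Take $p=1$, $D=[1,3]$, $\theta=1$, $\hat\theta_0=3$, $P_0=1$ and $y_k^*\equiv1$, so that the controller sets $\phi_k=1/\hat\theta_k$. With $M=1$ and $C=0$ we have $m_k=f(3)$ for all $k$. The gains $\beta_k=2^{-k-1}f(3)$ satisfy \eqref{gain}. However, $|\hat\theta_{k+1}-\hat\theta_k|\le\beta_k$ and $\sum_k\beta_k<1$, so $\hat\theta_k\ge2$ and $R_k\ge1/4$ for all $k$. The conclusions of Corollary \ref{c1} and Theorem \ref{t3} fail. These two results therefore need a condition on the gains, as stated in Remark \ref{r1}.

\section{Concluding remarks}

The error and regret bounds for Algorithm \ref{algo} both express the boundedness of one supermartingale. The determinant cancels the quadratic term of the update, and the lower bound on the noise density controls the linear term. The first of these steps uses $|e_{k+1}|\le1$. It is thus the one-bit sensor that makes so short a proof possible, and the argument as it stands does not cover least squares with unbounded noise.

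\end{document}
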